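# General Particle Swarm Optimization – Worst-Case Runtime on Shifted Rastrigin-Type Functions and Parameter Selection

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The purpose of trajectory analysis in Particle Swarm Optimization (PSO) is to learn which parameters solve a problem, and how fast. Jiang, Luo and Yang (2007) studied the general algorithm with parameter tuple $\{\omega,c_1,c_2,a,b\}$, in which each coordinate of particle $i$ follows

$$V_i(t+1)=\omega V_i(t)+c_1r_1\,(P_i(t)-X_i(t))+c_2r_2\,(P_g(t)-X_i(t)),\tag{1}$$

$$X_i(t+1)=aX_i(t)+bV_i(t+1).\tag{2}$$

Assuming stagnation, that is, constant best positions $P_i$ and $P_g$, they derived the recursion for the variance of $X_i(t)$. They recommended keeping its largest eigenvalue $\lambda_{\max D}$ just below 1, which led to the set $\{\omega=0.715,\ c_1=c_2=1.7\}$. They also recommended fixing $a=b=1$. An analysis with constant best positions cannot say whether a minimizer is found, so the effect of these choices on runtime was not established theoretically.

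This paper analyzes that runtime with no stagnation assumption. The objectives are smooth separable functions of Rastrigin type in dimension $n$, translated so that the minimizer is at distance of order at least $\sqrt n$ from every coordinate hyperplane. The swarm size and the accuracy $\varepsilon$ are fixed. The parameters satisfy $0<\omega<1$, $c_1,c_2>0$, $c_1+c_2>2$ and $\lambda_{\max D}<1$, as do all four sets compared by Jiang et al. Each such set has a tail index $\alpha>2$, and the results are expressed through it.

- With $a$ suitably close to 1 but different from 1, the swarm reaches the **global** minimum to accuracy $\varepsilon$ within $n^{\max\{3\alpha/2,\,7/2\}+o(1)}$ steps, with probability tending to 1. This holds from every initial state whose objective values and squared speeds are $O(n)$.
- If the coordinate function has a local minimum above level $\varepsilon$, then no $a\in[-2,2]$ does better than $n^{3\alpha/2-o(1)}$ in the worst case over these initial states. The optimal worst-case exponent is therefore **exactly $3\alpha/2$** when $\alpha\ge7/3$. If objective values are rounded to multiples of $n^{-2}$, it is exactly $3\alpha/2$ for all the parameters considered.
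- The index $\alpha$ approaches its infimum 2 as $\lambda_{\max D}$ approaches 1. On the shifted Rastrigin function, with $a$ tuned for each set, the worst-case exponent is at most $3.5$ for the set of Jiang et al. It exceeds $3.66$ for the set of Clerc and Kennedy and $4.02$ for that of Trelea.

Section 2 reviews related works. Section 3 proves the runtime bounds. Section 4 turns them into parameter selection guidelines, Section 5 compares the published parameter sets, and Section 6 concludes.

## 2. Related Works

Clerc and Kennedy (2002) and Trelea (2003) derived parameter ranges from deterministic models of one particle. Jiang et al. (2007) and Poli (2009) kept the randomness and found the region of bounded variance under stagnation. Cleghorn and Engelbrecht (2018) weakened the assumption on the best positions. These are stability results and give no runtime.

Blackwell and Bratton (2008) studied the power-law tails of stagnant particles. The index $\alpha$ is the one in Kesten's (1973) theory of random linear recursions. Herrmann, Erskine and Joyce (2015) argued from random matrix products and simulations that such tails let a swarm leave local minima. The observation that coordinatewise heavy tails help on separable multimodal functions appears in Hansen et al. (2006). These ideas motivate Section 3.2.

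For the true dynamics with $a=1$, Lehre and Witt (2011) showed that the expected hitting time can be infinite on the Sphere function. They obtained a finite one in one dimension by adding noise. Schmitt and Wanka (2015) proved convergence to local optima, using forced moves in dimension two and above. Raß, Schmitt and Wanka (2015) explained, under modelling assumptions, why unmodified swarms stop at non-optimal points. Witt (2009) gave a polynomial runtime on the Sphere function for a one-particle variant that resamples around the best position.

Global convergence has been proved for regularized mean-field models (Huang et al., 2023; Borghi et al., 2026). Hoffmann et al. (2026) show that guarantees of this kind do not directly extend to the classical algorithm. Bianchi et al. (2026) keep the exact best positions and derive a continuous-time limit. None of these works gives a polynomial runtime for Eqs. (1) and (2) on a multimodal function, or matching bounds that rank parameter sets.

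Besides standard probability inequalities, the proofs use multiplicative drift (Doerr et al., 2012) and the following consequence of theorems of Rogozin and Ball (Rudelson & Vershynin, 2015, Theorem 1.2).

**Density bound.** If $k$ independent real random variables have densities at most $D$, their sum has density at most $D\sqrt{2/k}$.

## 3. Stochastic Runtime Analysis of PSO without the Stagnation Assumption

The swarm has $N\ge1$ particles in $\mathbb R^n$. The numbers $r_1,r_2$ are uniform on $[0,1]$ and independent over particles, coordinates and steps. There is no clamping, and the neighborhood is the whole swarm. A nonzero $b$ can be absorbed into $c_1$, $c_2$ and the velocity, so $b=1$.

After all particles have moved, the best positions are replaced by strictly better ones, with ties between particles broken by index. Write $G=P_g$. The particle that found $G$ is called the *leader*, and it has $P_i=G$. Let $\mathcal F_t$ denote the history up to time $t$.

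Objective values are compared either *exactly* or after *rounding* down to a multiple of $n^{-2}$. In both cases $G$ changes precisely when some particle has value below a level $z\in(f(G)-n^{-2},f(G)]$ determined by $G$.

The following assumptions hold throughout.

**(A1) Parameters.** $0<\omega<1$, $c_1,c_2>0$, $c_1+c_2>2$, and $\lambda_{\max D}<1$. Here $\lambda_{\max D}$ is always evaluated at $a=1$.

**(A2) Objective.** $f(x)=\sum_{j=1}^n g(x_j-x_j^*)$, where $g\in C^2(\mathbb R)$, $g(0)=0$, $g(y)\ge y^2$ and $g''$ is bounded. Moreover $g'$ and $g''$ have no common zero, and $g'(y)/y\ge1$ for $|y|\ge y_0/2$, for some $y_0\ge2$.

**(A3) Initial state and shift.** For a constant $B$, the initial state is *admissible*: $f(X_i(0))\le Bn$, $|V_i(0)|^2\le Bn$ and $P_i(0)=X_i(0)$. Also $M\le|x^*_j|\le2M$ for all $j$, where $M\ge2\sqrt{Bn}$.

The Rastrigin function $g(y)=y^2+10(1-\cos2\pi y)$ satisfies (A2). Indeed, a common zero of $g'$ and $g''$ would have $|\cos2\pi y|<0.01$ and $|y|=10\pi|\sin 2\pi y|\in(31.41,31.42)$, where $\cos2\pi y<-0.8$.

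Positions in a box of fixed width containing $x^*$, with bounded velocity coordinates, are admissible for large $B$. The condition on $x^*$ can be arranged by translating that box, without knowing $x^*$.

Fix $\varepsilon\in(0,1)$ and let $T_\varepsilon$ be the first time at which $f(G)\le\varepsilon$. The dimension $n$ is large. Positive constants $C,c$ may depend on $\omega,c_1,c_2,N,g,B,\varepsilon$ and on fixed auxiliary exponents, but not on $n,a,M,x^*$ or the initial state.

Put
$$\varpi=a\omega,\qquad \eta=(1-a)(1-\omega),\qquad h=|\eta|M.$$
Eliminating the velocity gives, for $t\ge1$,
$$X_i(t+1)=(a+\omega)X_i(t)-\varpi X_i(t-1)+c_1r_1(P_i(t)-X_i(t))+c_2r_2(G(t)-X_i(t)).\tag{3}$$
All best positions lie within $\sqrt{Bn}$ of $x^*$. Hence $G_j$ has the sign of $x_j^*$, and $h/2\le|\eta G_j|\le3h$.

By (A2), $g$ has finitely many monotone pieces, $g(y)\le Cy^2$ and $|g'(y)|\le C|y|$. For $0<x\le1$ and every real $z$,
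$$\operatorname{Leb}\{|g'|\le x\}\le Cx,\qquad \operatorname{Leb}\{|g-z|\le x\}\le C\sqrt x.\tag{4}$$
The first bound holds because the critical points are nondegenerate. The second follows by separating the set where $|g'|\le\sqrt x$.

### 3.1 The tail index

Let $\xi=a+\omega-c_1r_1-c_2r_2$ and $A(\xi)=\begin{pmatrix}\xi&-\varpi\\1&0\end{pmatrix}$. Let $\Pi_k$ be a product of $k$ independent copies of this matrix. At $a=1$, define
$$\Lambda(s)=\lim_{k\to\infty}\tfrac1k\log E\|\Pi_k\|^s,\qquad s\ge0.$$
The limit exists by submultiplicativity. It is convex, and $\Lambda(0)=0$.

**Lemma 1.** $\Lambda(2)=\log\lambda_{\max D}$. There is a unique $\alpha\in(2,\infty)$ with $\Lambda(\alpha)=0$, and $\Lambda$ is negative on $(0,\alpha)$ and positive on $(\alpha,\infty)$.

*Proof:* Let $\psi=E\xi$ and $R=\operatorname{Var}\xi$. The map $S\mapsto E[ASA^{\mathsf T}]$ on symmetric matrices has characteristic polynomial
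$$\lambda^3-(\psi^2+R-\omega)\lambda^2+\omega(\psi^2-R-\omega)\lambda-\omega^3.$$
This is the polynomial of Jiang et al., which gives the first claim.

The product of the two matrices $A(\xi)$ at the ends of the range of $\xi$ has determinant $\omega^2$. Its trace is $(1+\omega)(1+\omega-c_1-c_2)-2\omega<-(1+\omega^2)$, so it has an eigenvalue below $-1$. All nearby products preserve and expand a common double cone. Hence $\|\Pi_{2k}\|\ge c\mu^k$ with probability at least $p^k$, for some $\mu>1$ and $p>0$. Thus $\Lambda(s)>0$ for large $s$, and convexity gives the rest. □

### 3.2 Trajectory of the leader between changes of the best position

While $G$ is unchanged, each coordinate $Y=X_j-G_j$ of the leader satisfies
$$Y_{k+1}=\xi_kY_k-\varpi Y_{k-1}+q,\qquad q=-\eta G_j,\quad h/2\le|q|\le3h.\tag{5}$$
Put $Z_k=(Y_k,Y_{k-1})$ and define the *amplitude* $\rho_k=|Z_k|+h$. Always $\rho_{k+1}\le C\rho_k$.

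**Lemma 2.** Let $h>0$, and fix $s$ and $K\ge1$. The following hold for $a$ sufficiently close to 1.

(a) If $1\le s<\alpha$, then $(E\rho_k^s)^{1/s}\le C(\theta^k\rho_0+h)$ for some $\theta<1$.

(b) For $0<\kappa<1$, $P(|Y_3|<c\kappa^3\rho_0)\le C\kappa$.

(c) Let $s>\alpha$ and $\rho_0\le Kh$, and let $\ell/h$ be sufficiently large. If $I\subset[-K\ell,K\ell]$ is an interval of length at least $\ell/K$, then for some deterministic $k\le C\log(\ell/h)$,
$$P(Y_k\in I)\ge c\,(h/\ell)^s/\log(\ell/h).$$

*Proof:* (a) For some $k$, $E\|\Pi_k\|^s<1$ at $a=1$, and hence near $a=1$. Submultiplicativity gives $(E\|\Pi_k\|^s)^{1/s}\le C\theta^k$ for all $k$. Expand Eq. (5) and apply Minkowski's inequality. This argument also works for any random forcing term with a deterministic bound.

(b) The equation for $Y_2$ shows that
$$\max\{|Y_0|,|Y_1|,|Y_2|\}\ge ch.\tag{6}$$
The equation for $Y_1$ then shows that this maximum is at least $c\rho_0$. Since $\xi$ has a bounded density,
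$$P\big(|Y_{i+1}|<\kappa|Y_i|\ \big|\ Z_i\big)\le C\kappa.\tag{7}$$
Apply this for $i=0,1,2$.

(c) *Growth of the $s$-th moment.* For unit vectors $u,v$, the product $\langle u,\Pi_2v\rangle$ is almost surely nonzero. By compactness, $E|\langle u,\Pi_2v\rangle|^s\ge c$. Taking for $u$ the top right singular vector of the later factors gives $E|\Pi_{k+2}v|^s\ge cE\|\Pi_k\|^s$.

As $\Lambda(s)>0$, there is $k_0$ with $E|\Pi_{k_0}v|^s\ge3|v|^s$ for all $v$ and all $a$ near 1. The forcing contributes $O(h)$ in $k_0$ steps. So, for some $C_1$, the variables $U_k=|Z_k|^s-C_1h^s$ satisfy
$$E[U_{k+k_0}\mid Z_k]\ge2U_k.$$

Replacing $\xi_i$ by an independent copy $\xi_i'$ changes $Z_k$ by $(\xi_i'-\xi_i)Y_i\Pi e_1$, where $\Pi$ is an independent product of $k-i-1$ matrices. Hence $E|Z_k|^s\ge cE|Y_i|^s\,E|\Pi e_1|^s$. By Eq. (6), $EU_{k_1}\ge h^s$ for some constant $k_1$.

*Reaching size $\ell$.* Let $K_1$ be a large constant, and let $\sigma$ be the first $l\ge0$ with $|Z_{k_1+lk_0}|\ge K_1\ell$. At that time $|Z|\le CK_1\ell$. Optional stopping of the submartingale $2^{-l}U_{k_1+lk_0}$ gives
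$$h^s\le(CK_1\ell)^sP(\sigma\le l)+2^{-l}(K_1\ell)^s.$$
Thus $P(\sigma\le l)\ge c(h/\ell)^s$ for some $l=O(\log(\ell/h))$.

*Hitting $I$.* Since $c_1+c_2>1+\omega$, the density of $\xi$ is bounded below on some interval $[-2\gamma,2\gamma]$. Choose $\xi^*\in(-\gamma,\gamma)$ such that, at $a=1$, $A(\xi^*)/\sqrt\omega$ is conjugate to an irrational rotation. By compactness, every nonzero vector is mapped into the cone $|v_2|<\gamma|v_1|/2$ by a power of $A(\xi^*)$ with bounded exponent.

With probability at least $c$, the multipliers are close to $\xi^*$ during these steps. The resulting state then satisfies $|Y_{k-1}|\le\gamma|Y_k|$ and, for $K_1$ large, $(K+3)\ell/\gamma\le|Y_k|\le C\ell$. The values of $\xi_k$ giving $Y_{k+1}\in I$ now form a subinterval of $[-2\gamma,2\gamma]$ of length at least $c$. Finally, choose the most likely of the $O(\log(\ell/h))$ possible hitting times. □

### 3.3 Number of changes of the best position

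Lemma 2 describes the leader only while $G$ is fixed. This subsection shows that, over long runs, $G$ is fixed most of the time. Here and in Section 3.4, $a$ is chosen on either side of 1 so that
$$h=|1-a|(1-\omega)M=\frac1{n^{3/2}\log n}.\tag{8}$$

The first step is to show that a long move rarely produces a very small improvement.

**Lemma 3.** Let $X_j=\zeta_jU_j+v_j$, where the triples $(\zeta_j,U_j,v_j)$ are independent. Suppose that $U_j$ is independent of $(\zeta_j,v_j)$, that its density is at most $C/w_j$ whenever $w_j>0$, and that $P(|\zeta_j|\le x)\le Cx$. Put $W=\min\{n,\sum_jw_j\}$ and $\kappa=n^{-\delta}$ with $\delta>0$ fixed. Then, for large $n$ and every $z$,
$$W\cdot P\big(|f(X)-z|\le\kappa^4W/n^2\big)\le\kappa nh.$$

*Proof:* Assume $W>0$, write $x=\kappa^4W/n^2$, and order the $w_j$ decreasingly. Since $\sum_{k\le n}1/k\le2\log n$, there is $k$ with $w_k\ge u:=W/(2k\log n)$. Consider two cases.

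1. $k\le\log^2n$. Condition on everything except $U_1$. By Eq. (4), the probability is at most $\min\{1,C\sqrt x/(|\zeta_1|u)\}$. Averaging over $\zeta_1$ gives at most $C\sqrt x\,(\log n)/u$. The left side of the claim is then at most $C\kappa^2n^{-1/2}\log^4n$.

2. $k>\log^2n$. Put $u'=\min\{u,1\}$. Call $j\le k$ good if $|\zeta_j|\ge c$ and $|g'(X_j-x_j^*)|\ge c'u'$. For suitable $c,c'$, these independent events have probability at least $1/2$, by Eq. (4). So at least $k/4$ indices are good, except with probability $e^{-ck}$.

   Given the set of good indices, their summands in $f$ are independent with densities at most $C/(uu')$. By the density bound, $f(X)$ then has density at most
   $$\frac{C}{\sqrt k\,uu'}\le\frac{Cn^{3/2}\log^2n}{W^2}.$$
   The left side of the claim is at most $C\kappa^4n^{-1/2}\log^2n+ne^{-ck}$.

Both bounds are $o(\kappa nh)$. □

**Theorem 1.** Assume (A1)–(A3), Eq. (8) and exact comparisons. Let $\nu(T)$ be the number of changes of $G$ up to time $T$. For fixed $\delta>0$, $\kappa=n^{-\delta}$ and large $n$,
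$$E\nu(T)\le C\big(\kappa T+\kappa^{-4}n^{7/2}\log n\big).$$

*Proof:* Put $\Delta(t)=G(t)-G(t-1)$ and
$$W_i(t)=\min\{n,\ |P_i(t)-X_i(t)|_1+|G(t)-X_i(t)|_1\}.$$
Suppose particle $i$ changes $G$ at time $t+1\ge2$. Eq. (3) can be rewritten as
$$X_i(t+1)-X_i(t)=\varpi(X_i(t)-X_i(t-1))-\eta X_i(t)+c_1r_1(P_i(t)-X_i(t))+c_2r_2(G(t)-X_i(t)).$$
Replacing $X_i(t)$ by $G(t)$ and $X_i(t-1)$ by $G(t-1)$ gives
$$|\Delta(t+1)-\varpi\Delta(t)+\eta G(t)|_1\le e(t+1):=C\big(W_i(t)+W_i(t-1)\big).\tag{9}$$
The truncation at $n$ is allowed because the left side is always $O(n)$. Set $e(t)=0$ when $G$ does not change.

*Each change pushes $G$ in one direction.* Let $S(t)=-\operatorname{sgn}(\eta)\sum_j\operatorname{sgn}(x_j^*)\Delta_j(t)$. At a change, Eq. (9) gives
$$S(t+1)\ge\varpi S(t)+nh/2-e(t+1),$$
and at other times $S=0$. Iterate this over each run of consecutive changes, using $0<\varpi\le1-c$. Both $S(1)$ and the telescoping sum $\sum_{t\le T}S(t)$ are $O(n)$. Therefore
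$$nh\,\nu(T)\le Cn+C\sum_{2\le t\le T}e(t).\tag{10}$$

*The error terms are controlled by the decrease of $f$.* Consider the term $W_i(l)$, $l\in\{t,t-1\}$, for a change by particle $i$ at time $t+1$. If the decrease of $f(G)$ exceeds $\kappa^4W_i(l)/n^2$, the term is at most $\kappa^{-4}n^2$ times that decrease. Such terms total at most $C\kappa^{-4}n^3$. For the other terms there are three cases.

1. $l=t$. Apply Lemma 3 given $\mathcal F_t$, with $\zeta_j=1$ and $z=f(G(t))$. The expected contribution is at most $\kappa nh$ per particle and step.
2. $l=t-1$, and particle $i$ also changed $G$ at time $t$. The term repeats the term $W_i(t-1)$ of that earlier change, so such terms at most double the total, up to $O(n)$.
3. $l=t-1$, and particle $i$ did not change $G$ at time $t$. Then $G(t)$ equals the best point $G'$ among $G(t-1)$ and the new positions of the other particles. Condition on $\mathcal F_{t-1}$ and on those positions. According as $P_i(t)=P_i(t-1)$ or $P_i(t)=X_i(t)$, Eq. (3) makes $X_i(t+1)$ one of two vectors of the form in Lemma 3. Here $U_j=X_{ij}(t)$, and $\zeta_j$ is $a+\omega-c_1r_1-c_2r_2$ or $a+\omega-c_2r_2$. Applying the lemma to both vectors with $z=f(G')$ gives an expected contribution of at most $2\kappa nh$.

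Thus $E\sum_t e(t)\le C(\kappa^{-4}n^3+\kappa nhT)$. Substitute this into Eq. (10). □

With rounded comparisons, each change lowers the rounded value by at least $n^{-2}$, so
$$\nu(T)\le Bn^3.\tag{11}$$

### 3.4 Upper bound on the runtime

The leader can correct one coordinate by a rare excursion of Eq. (5). A small improvement found on the way may interrupt that excursion. The next lemma shows that, because $\alpha>2$, interruptions do not reduce the order of the expected progress.

**Lemma 4.** Fix $0<\delta<\alpha-2$ and put $\kappa=n^{-5\delta}$. There is $m=O(\log n)$ with the following property. Suppose that at a time $t_0\ge1$:

- $F:=f(G)>\varepsilon$;
- all amplitudes of the leader are at most $n^3$;
- the conditional probability that $G$ changes in the next $2m$ steps is at most $\kappa/8$.

Then
$$E[f(G(t_0+2m))\mid\mathcal F_{t_0}]\le(1-\kappa^9h^\alpha/32)\,F.$$

*Proof:* Write $y=G(t_0)-x^*$. Define the *frozen swarm* by using the same random numbers while keeping $G$ and the leader's best position fixed. Its positions agree with the true ones up to and including the first change of $G$. In the frozen swarm, the leader's coordinates $Y_j$ are independent of each other and of the other particles.

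*Step 1: waiting.* Let $t=t_0+m$, with $\theta^mn^3\le h$. By Lemma 2(a), the frozen amplitudes at time $t$ have second moments $O(h^2)$. For a large constant $K$, let
$$J=\{j:\ g(y_j)\ge F/(2n),\ \rho_j\le Kh\text{ at time }t\},\qquad S=\sum_{j\in J}g(y_j).$$
By Markov's inequality, with probability at least $1/2$ all of the following hold:

- $G$ has not changed by time $t$;
- $\sum_j\rho_j^2\le K^2nh^2$ at time $t$;
- $S\ge F/4$;
- given $\mathcal F_t$, a change in the next $m$ steps has probability at most $\kappa$.

Condition on such a history and count time from $t$. Let $\tau$ be the time of the first change, and let $\Gamma$ be the decrease of $f(G)$ at that time, with $\Gamma=0$ if $\tau>m$. It suffices to prove
$$E\Gamma\ge\kappa^9h^\alpha S/4.\tag{12}$$

*Step 2: targets.* For $j\in J$ define a scale $\ell_j$, an interval $I_j$ and a function $\sigma_j$ as follows.

| Case | $\ell_j$ | $I_j$ | $\sigma_j(\rho)$ |
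|---|---|---|---|
| $\lvert y_j\rvert\le y_0$ | $\lvert y_j\rvert$ | $-y_j+[-c\ell_j,c\ell_j]$ | $\min\{1,\rho^2\}$ |
| $\lvert y_j\rvert>y_0$ | $1/\lvert y_j\rvert$ | $-\operatorname{sgn}(y_j)[\ell_j,2\ell_j]$ | $\min\{1,\lvert y_j\rvert\rho\}$ |

Take $c\le1/2$ small. A displacement in $I_j$ lowers $g$ by at least $y_j^2/2$ in the first case and $1/2$ in the second, hence by at least $cF/n$. Also $cn^{-1/2}\le\ell_j\le y_0$.

By Lemma 2(c), after enlarging $m$ if needed, there is $k_j\le m$ such that the frozen event $E_j=\{Y_j(k_j)\in I_j\}$ has probability at least $c(h/\ell_j)^{\alpha+\delta}/\log n$. Put
$$\mathbb P_j=P(\,\cdot\mid E_j),\qquad L_j(k)=P(E_j\mid\mathcal F_{t+k})/P(E_j).$$
The interval $I_j$ is at distance at least $\ell_j/2$ from 0. Lemma 2(a) with $s=\alpha-\delta$ and Markov's inequality therefore give
$$L_j(k)\le n^{4\delta}\big(\min\{\rho_j(k),\ell_j\}/h\big)^{\alpha-\delta},\qquad k\le k_j.\tag{13}$$

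*Step 3: behavior under $\mathbb P_j$.* Five events are needed.

(i) With probability at least $7/8$, the frozen leader has value below $z$ at time $k_j$. Indeed, conditioning on $E_j$ does not affect the other coordinates, so with that probability their Euclidean norm is $O(h\sqrt n)$. Since $|\nabla f(G)|\le C\sqrt F$, they change $f$ by at most $C(h\sqrt{nF}+nh^2)=o(F/n)$. Also $f(G)-z=o(F/n)$.

(ii) With probability at least $1-\kappa$, no other frozen particle has value below $z$ by time $m$. These particles are independent of $E_j$, and such a value would imply $\tau\le m$.

(iii) With probability $1-o(1)$, $\tau\ge4$. By Eq. (13), $\mathbb P_j(\tau\le3)\le Cn^{4\delta}\kappa$.

(iv) With probability $1-o(1)$, none of the events
$$H_k=\{z-\kappa^8\sigma_j(\rho_j(k-4))\le f(G+Y(k))<z\},\qquad4\le k\le k_j,$$
occurs. To see this, write $\rho=\rho_j(k-4)$ and work first under $P$. By Lemma 2(b), except with conditional probability $C\kappa$, we have $|Y_j(k-1)|\ge c\kappa^3\rho$. Then $Y_j(k)$ has conditional density at most $C/(\kappa^3\rho)$.

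Given the other coordinates, the attainable values of $Y_j(k)$ that produce $H_k$ have measure at most $C\kappa^4\rho$. This follows from Eq. (4), unless $|y_j|>y_0$ and $\rho$ is below a small constant. In that remaining case it follows from $|g'|\ge|y_j|/2$ on the attainable range. Thus $P(H_k\mid\mathcal F_{t+k-4})\le C\kappa$. Using $\rho_j(k)\le C\rho$, Eq. (13) and Lemma 2(a),
$$\mathbb P_j(H_k)=E[L_j(k)1_{H_k}]\le C\kappa n^{4\delta}E(\rho/h)^{\alpha-\delta}\le Cn^{-\delta}.$$
Sum over $k\le m$.

(v) With probability at least $7/8$, $\sum_{l\in J\setminus\{j\}}g(y_l)L_l(k)\le8S$ for all $k\le m$. This sum is a nonnegative martingale of mean at most $S$, independent of $E_j$, so the maximal inequality applies.

When all five events hold, $4\le\tau\le k_j$ and the leader makes the change. Put $u=\min\{\rho_j(\tau-4),\ell_j\}\ge h$. Then
$$\Gamma\ge\kappa^8\sigma_j(u),\qquad L_j(\tau)\le Cn^{4\delta}(u/h)^\alpha.$$
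Since $\alpha>2$ and $u\le\ell_j$, both rows of the table give $\sigma_j(u)\ge c\,g(y_j)u^\alpha$. Hence
$$g(y_j)L_j(\tau)\le\kappa^{-9}h^{-\alpha}\Gamma.$$

*Step 4: summing over coordinates.* Let $L=\sum_{l\in J}g(y_l)L_l(\tau\wedge m)$, and consider
$$H=\{\tau\le m,\ L\le8S+\kappa^{-9}h^{-\alpha}\Gamma\}.$$
This event is determined at time $\tau\wedge m$. By Step 3, $\mathbb P_j(H)\ge1/2$ for every $j\in J$. Therefore
$$\frac S2\le\sum_{j\in J}g(y_j)\mathbb P_j(H)=E[L1_H]\le8\kappa S+\kappa^{-9}h^{-\alpha}E\Gamma,$$
which proves Eq. (12). □

**Theorem 2.** Assume (A1)–(A3) and choose $a$ by Eq. (8). Let $\beta=\max\{3\alpha/2,7/2\}$ for exact comparisons and $\beta=3\alpha/2$ for rounded comparisons. For every $\delta_0>0$,
$$P(T_\varepsilon\le n^{\beta+\delta_0})\to1\qquad(n\to\infty),$$
uniformly over admissible initial states.

*Proof:* Take $\delta<\min\{\delta_0/50,\alpha-2\}$, and take $\kappa,m$ from Lemma 4. Starting at time 1, divide the first $T=\lfloor n^{\beta+\delta_0}\rfloor$ steps into $Q=\lfloor(T-1)/(2m)\rfloor$ blocks of length $2m$. Call a block *regular* if the last two hypotheses of Lemma 4 hold at its start.

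By Eq. (3), each coordinate of $X_i(t)-x^*$ satisfies the recursion (5) with a random forcing term of size $O(\sqrt n)$. The proof of Lemma 2(a) bounds its second moment by $Cn$ at all times. So the amplitude hypothesis fails in $o(Q)$ blocks on average.

The other hypothesis fails in at most $(8/\kappa)E\nu(T)$ blocks on average. This is also $o(Q)$, by Theorem 1 with $\kappa^2$ in place of $\kappa$, or by Eq. (11) in the rounded case. Hence at least $Q/2$ blocks are regular with probability tending to 1.

Put $\mu=\kappa^9h^\alpha/32$. At block boundaries, the quantity
$$f(G)\,1_{\{f(G)>\varepsilon\}}\,(1-\mu)^{-(\text{number of regular blocks completed})}$$
is a supermartingale, by Lemma 4 and the monotonicity of $f(G)$. Consequently
$$P(T_\varepsilon>T)\le o(1)+(Bn/\varepsilon)e^{-\mu Q/2}.$$
Since $\mu Q\ge n^{\delta_0-45\delta-o(1)}$, the right side tends to 0. □

### 3.5 Lower bound on the runtime

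Now $a$ is arbitrary. A small $h$ makes barrier crossings rare. A large $h$ disturbs the other coordinates so much that moves are rejected.

**Theorem 3.** Assume (A1)–(A3), and suppose $g$ has a local minimum of value greater than $\varepsilon$. For every sequence $a=a_n\in[-2,2]$ there are admissible initial states such that, for every $\delta_0>0$ and either kind of comparison,
$$P(T_\varepsilon\le n^{3\alpha/2-\delta_0})\to0.$$

*Proof:* Start all particles at one point $G=x^*+y$ with $f(G)>\varepsilon$. Until $G$ changes, all of them follow Eq. (5). It is therefore enough to bound
$$p=\sup_{t\ge1}P\big(f(G+Y(t))<f(G)\big)$$
and take a union bound over particles and steps. Put $\varrho=\sqrt{2\varepsilon/n}$, let $C_0$ be a large constant, and consider three cases.

1. $h\le\varrho n^{-1}\log^2n$.

   Let $y_1$ be the local minimizer, let the other $y_j$ be 0, and let $V(0)=0$. An improvement requires $|Y_1(t)|\ge c$. By Lemma 2(a), $p\le Ch^s$ for every fixed $s\in[1,\alpha)$, so $p\le n^{-3\alpha/2+o(1)}$. If $h=0$, nothing moves.

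2. $\varrho n^{-1}\log^2n<h\le C_0\varrho$.

   Let $y_j=\varrho\operatorname{sgn}(q_j)$, so that $f(G)\ge2\varepsilon$. Put $\psi=E\xi$ and $\bar y_j=q_j/(1-\psi+\varpi)$. Choose the initial velocity, whose coordinates are $O(h)$, so that $Y_j(1)=\bar y_j(1-\psi/2)$. If $\lambda_\pm$ are the eigenvalues of $EA$, then
   $$EY_j(t)=\bar y_j\big(1-(\lambda_+^t+\lambda_-^t)/2\big).$$
   The proof of Lemma 2(a) gives $|\lambda_\pm|\le\theta<1$, and (A2) gives $g''(0)\ge2$. So for $t\ge1$ the variables $D_j=g'(y_j)Y_j(t)$ satisfy
   $$ED_j\ge c\varrho h,\qquad ED_j^2\le C\varrho^2h^2.$$

   For large $n$ the tangent to $g$ at $y_j$ lies below $g$ everywhere, because $g$ is convex near 0 and $g(y)\ge y^2$. Also $g(y_j+Y_j)-g(y_j)\ge-C\varrho^2$. Let $\tilde D_j$ be $D_j$ clipped to $[-C_1\varrho^2,C_1\varrho^2]$. For $C_1$ large,
   $$g(y_j+Y_j)-g(y_j)\ge\tilde D_j,\qquad E\tilde D_j\ge c\varrho h-Ch^2/C_1\ge c'\varrho h.$$
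   For a small constant $\gamma>0$ it follows that $E\exp(-\gamma\tilde D_j/\varrho^2)\le\exp(-ch/\varrho)$. By independence, $p\le e^{-cnh/\varrho}\le e^{-c\log^2n}$.

3. $h>C_0\varrho$.

   Let $y_j=\varrho$ and $V(0)=0$, so that $|Y_j(1)|\ge h/2$. Eqs. (6) and (7) hold uniformly for $a\in[-2,2]$. They give $P(|Y_j(t)|\ge ch)\ge1/2$ for all $t\ge1$. Except with probability $e^{-cn}$, this event occurs for at least $n/4$ coordinates. Then
   $$f(G+Y(t))\ge n(ch-\varrho)^2/4>f(G)$$
   if $C_0$ is large. Hence $p\le e^{-cn}$. □

## 4. Parameter Selection Guidelines

Define the *runtime exponent* $\beta^*(\omega,c_1,c_2)$ as the infimum of those $\beta$ for which some sequence $a_n\in[-2,2]$ gives $P(T_\varepsilon\le n^\beta)\to1$ uniformly over admissible initial states. Theorems 2 and 3 give the following.

**Corollary 1.** Under the assumptions of Theorem 3, rounded comparisons give $\beta^*=3\alpha/2$. Exact comparisons give
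$$3\alpha/2\le\beta^*\le\max\{3\alpha/2,\ 7/2\},$$
so that $\beta^*=3\alpha/2$ whenever $\alpha\ge7/3$.

To relate this to the variance, let $\lambda_2<1<\lambda_4$ be upper bounds for $e^{\Lambda(2)}$ and $e^{\Lambda(4)}$. Convexity of $\Lambda$ on $[2,4]$ gives
$$\alpha\ge2+\frac{2\log(1/\lambda_2)}{\log(\lambda_4/\lambda_2)}.\tag{14}$$

**Corollary 2.** Let a sequence of parameter sets satisfying (A1) converge to a set with $0<\omega<1$ and $c_1,c_2>0$. Then $\alpha\to2$ if and only if $\lambda_{\max D}\to1$.

*Proof:* Along the sequence $\Lambda(4)$ is bounded above, so Eq. (14) proves the "only if" part.

Conversely, suppose the limit has $\lambda_{\max D}=1$. The map $Q\mapsto EQ(A\,\cdot)$ preserves nonnegative quadratic forms. By the Perron–Frobenius theorem for cones, it has a nonzero fixed form $Q\ge0$. This form is positive definite, since for $v\ne0$ the vector $\Pi_2v$ is not confined to a line.

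For $v\ne0$, the variable $Q(\Pi_2v)$ is nonconstant with mean $Q(v)$. For each $s>2$, strict Jensen's inequality and compactness give $EQ(\Pi_2v)^{s/2}\ge(1+c)Q(v)^{s/2}$. This persists for nearby parameters, with a smaller $c$. For those parameters $\Lambda(s)>0$, and so $\alpha<s$. □

Two guidelines follow for this problem class and for worst-case initial states.

First, within the stability region, $\{\omega,c_1,c_2\}$ should make $\alpha$ small. With rounded comparisons the runtime exponent always exceeds 3, and it approaches 3 precisely when $\lambda_{\max D}\to1$ in the sense of Corollary 2. This proves a precise form of the rule $\lambda_{\max D}\approx1$.

Second, $a$ should differ slightly from 1, as in Eq. (8). At $a=1$ there is no worst-case bound, because a swarm at rest at one point never moves. By cases 2 and 3 in the proof of Theorem 3, the worst-case runtime is superpolynomial once $h\ge n^{-3/2}\log^3n$. The benefit does not come from attraction to the origin: the minimizer is far from the origin, and $a>1$ works as well as $a<1$.

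## 5. Performance Comparison

The following sets are named as in Jiang et al. (2007):

- Set A (Clerc & Kennedy, 2002): $\omega=0.729$, $c_1=c_2=1.494$;
- Set C (Trelea, 2003): $\omega=0.6$, $c_1=c_2=1.7$;
- Set D (Jiang et al., 2007): $\omega=0.715$, $c_1=c_2=1.7$.

Their Set B also satisfies (A1), but it is not ranked here.

**Corollary 3.** Consider the Rastrigin function, shifted as in (A3), with fixed $\varepsilon\le1/2$ and either kind of comparison. Then $\beta^*\le3.5$ for Set D, $\beta^*>3.66$ for Set A, and $\beta^*>4.02$ for Set C.

*Proof:* The local minimum of $g$ near 1 has value above $0.9$, so Corollary 1 applies.

*Sets A and C.* For the homogeneous recursion at $a=1$, the moments $u_l=E[Y_k^lY_{k-1}^{4-l}]$ evolve by
$$u_l'=\sum_{i=0}^l\binom li E[\xi^i]\,(-\omega)^{l-i}\,u_{4-l+i},\qquad 0\le l\le4.$$
Here $\xi=1+\omega-c_1+e$, where $e$ is symmetric with $Ee^2=c_1^2/6$ and $Ee^4=c_1^4/15$. The spectral radius of this $5\times5$ matrix bounds $e^{\Lambda(4)}$. It is about $1.213$ for Set A and $1.237$ for Set C. Together with the cubic in Lemma 1 and Eq. (14), this gives:

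| Set | $\lambda_2$ | $\lambda_4$ | Tail index |
|---|---|---|---|
| A | 0.944 | 1.22 | $\alpha>2.44$ |
| C | 0.890 | 1.25 | $\alpha>2.68$ |

*Set D.* It suffices to show that $\Lambda(7/3)>0$. Let $Q(v)=v_1^2+0.508v_2^2$ and take $Q(v)=1$. Put $x=v_1^2$, $w=\sqrt{x(1-x)}$ and
$$U=Q(Av)=\big((e+0.015)v_1-0.715v_2\big)^2+0.508v_1^2.$$
Since $|e|\le1.7$, the Cauchy–Schwarz inequality gives $U\le4.5$. The moments of $e$ give
$$EU-1\ge0.0063-0.0165x-0.0301w,$$
$$\operatorname{Var}U=\operatorname{Var}(e^2)\,x^2+4Ee^2\,x\,(0.015v_1-0.715v_2)^2\ge0.29x+1.6w^2.$$
The ratio $\big(u^{7/6}-1-\tfrac76(u-1)\big)/(u-1)^2$ decreases in $u$ and exceeds $0.057$ at $u=4.5$. Therefore
$$EU^{7/6}-1\ge0.00735-0.00272x-0.0352w+0.0912w^2>0.001.$$
Iterating gives $EQ(\Pi_kv)^{7/6}\ge1.001^k$. Hence $\Lambda(7/3)>0$ and $\alpha<7/3$. □

Jiang et al. reported success rates of 0.97, 0.25 and 0.27 for Sets D, A and C on the 50-dimensional Rastrigin function. Corollary 3 also places Set D ahead of the other two. Their experiment used $a=1$ and a looser target, so the corollary does not predict those numbers.

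## 6. Conclusion

Under (A1)–(A3), the general PSO algorithm with a fixed swarm and a position coefficient slightly different from 1 reaches the global minimum of a Rastrigin-type function to any fixed accuracy in polynomial time, with probability tending to 1. Stagnation is not assumed: the proof shows that the best position is constant most of the time. The worst-case runtime exponent is governed by the tail index $\alpha$, which explains why $\lambda_{\max D}$ should be close to 1.

Two limitations remain. For exact comparisons and $2<\alpha<7/3$, the exponent is only located between $3\alpha/2$ and $7/2$. Also, the lower bounds use initial states in which all particles coincide. The upper bound covers random initialization in a box, but no lower bound for random initialization is proved here, either for $a\ne1$ or for $a=1$.
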